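# Count-Based Perturbations in Counterfactual Regret Minimization: A Convergence Threshold and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to steer *counterfactual regret minimization* (CFR) toward a *sequential equilibrium* is to perturb each information set by an amount $f(Q)$ that decreases to zero with its cumulative reach probability $Q$. This is the design of *Sequential Perturbed CFR* (SPCFR), which was claimed to keep the $O(T^{-1/2})$ rate of CFR. We determine the limits of this design for regret matching with simultaneous updates, in two-player zero-sum games where each player moves at most $H\ge2$ times. The exploitability of the average strategy has limit inferior zero in every such game if and only if $\sum_t f(t)^{H-1}=\infty$. In particular, SPCFR can stay bounded away from every *Nash equilibrium* when each player moves only three times. Over all decreasing rules, the best possible convergence exponent is exactly $1/(4(H-1))$. With CFR+ or discounted CFR in place of regret matching, the SPCFR rule converges no faster than the reciprocal of an iterated logarithm on a fixed game. Finally, a global schedule with rare bursts attains $O(T^{-1/2})$ at every depth, and it yields a sequential equilibrium whenever the iterates converge.

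## 1 Introduction

CFR (Zinkevich et al., 2007) is a standard method for computing a *Nash equilibrium* (NE) of a two-player zero-sum game with imperfect information. An NE may play badly after an opponent's mistake. The *sequential equilibrium* (SE) (Kreps & Wilson, 1982) and the *extensive-form perfect equilibrium* (EFPE) (Selten, 1975) exclude such play. Iterative solvers approach these refinements by giving every action a small positive probability, and the main design question is how this perturbation should decrease.

SPCFR (Anonymous) gives a local answer. Each information set keeps its cumulative reach probability $Q$, which we call its *count*, and uses the perturbation $1/(a_0+b_0Q)$. The appendix of that paper uses $1/(a_0+b_0\sqrt Q)$. The paper claims that such a rule preserves average regret $O(T^{-1/2})$, while a global schedule must slow down as the tree gets deeper. This raises the question of how good a count-based rule can be.

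We answer it for all positive rules that decrease to zero, under regret matching with simultaneous updates. We construct a game in which each of two lines of play is used a constant fraction of the time, but the two are almost never used in the same iteration. The counts along both lines are large, so their perturbations are small. The information sets where the lines meet are therefore rarely reached, and their perturbations stay large. Averaging discards the timing, so the average profile reaches these information sets with constant probability and makes mistakes there.

This construction gives an exact convergence threshold and, together with a matching upper bound, the optimal exponent $1/(4(H-1))$. It refutes the claimed rate for both versions of SPCFR. A second construction gives weaker lower bounds that also cover CFR+ and discounted CFR. We then show that the guarantees sought by SPCFR are available from a global schedule that is not monotone.

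## 2 Related Work

CFR runs regret matching (Hart & Mas-Colell, 2000) at every information set. CFR+ (Tammelin, 2014) truncates negative regrets, and discounted CFR (DCFR) (Brown & Sandholm, 2019) discounts old ones.

For refinements, Farina et al. (2017) run CFR with a fixed perturbation. Bernasconi et al. (2024) converge to an EFPE by tracking a sequence of regularized and perturbed games. Ren et al. (2025) shrink a global perturbation whenever the maximum information set regret falls below a threshold. None of these methods sets perturbations from counts. Exploration inversely proportional to a visit count is classical in single-agent reinforcement learning (Singh et al., 2000).

The closest negative result we know is due to Kovařík & Lisý (2018). They design a no-regret selection policy for which Monte Carlo tree search fails in a simultaneous-move game, also by exploiting the timing of play. Their policy learns from observed payoffs. Our failure occurs with regret matching and exact counterfactual values, where the unperturbed algorithm always converges.

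Two ingredients of our construction have earlier sources. Lee et al. (2021) use symmetric self-play to keep regret matching on the boundary of the simplex. Bailey & Piliouras (2019) analyze an outward spiral of cumulative payoffs under gradient descent. We are not aware of an earlier convergence threshold or optimal exponent for count-based perturbations in CFR.

## 3 Preliminaries

### 3.1 Extensive-Form Games

All games are finite, two-player and zero-sum, with perfect recall and positive chance probabilities. Player 1 receives $u=u_1=-u_2$. An information set $I$ has action set $A(I)$ with $|A(I)|\ge2$.

**Length.** The *length* $H$ of a game is the largest number of decisions that one player makes along a path. We write $k=H-1$ and assume $k\ge1$.

**Reach probabilities.** Under a profile $\sigma^t$, the probability of reaching $I$ is $x^t(I)w^t(I)$. Here $x^t(I)$ is the product of the acting player's own action probabilities. The *counterfactual reach* $w^t(I)=\sum_{h\in I}w^t(h)\le1$ is the contribution of the opponent and of chance.

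**Averages.** The average $\bar\sigma^T$ is the usual CFR average. It gives each sequence of a player's own actions the mean of its probabilities under $\sigma^1,\dots,\sigma^T$.

### 3.2 Equilibria of the Game

The *exploitability* of a profile is

$$\mathrm{Expl}(\sigma)=\max_{\sigma_1'}u(\sigma_1',\sigma_2)-\min_{\sigma_2'}u(\sigma_1,\sigma_2').$$

It vanishes exactly at an NE. It is at least the gain from any unilateral deviation. It is also at least the amount by which any response to $\sigma_2$ exceeds the value of the game.

A profile with a system of beliefs is *consistent* if it is a limit of fully mixed profiles with their Bayes beliefs. It is an SE if, in addition, play is optimal from every information set under those beliefs. Every SE is an NE.

### 3.3 Perturbed Counterfactual Regret Minimization

Start from $R^0=0$. In iteration $t$, the distribution $\beta^t(\cdot|I)$ is proportional to $[R^{t-1}(I,\cdot)]_+$, and is uniform if no regret is positive. At every information set $I$ of each player $i$, set

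$$\sigma^t(a|I)=(1-\delta_t(I))\beta^t(a|I)+\frac{\delta_t(I)}{|A(I)|},\tag{1}$$

$$R^t(I,a)=R^{t-1}(I,a)+\sum_{h\in I}w^t(h)\big(u_i(\sigma^t|ha)-u_i(\sigma^t|h)\big),\tag{2}$$

where $u_i(\sigma|h)$ is the expected payoff from node $h$. This is the recursion analyzed in the SPCFR paper. **Throughout, updates are simultaneous**: the profile does not change during a traversal.

**Definition 1. (Count-Based Rule)** *A rule is a nonincreasing function $f:[0,\infty)\to(0,1]$ with $f(q)<1$ for $q>0$ and $f(q)\to0$ as $q\to\infty$. It sets*

$$\delta_t(I)=f(Q^{t-1}(I)),\qquad Q^t(I)=\sum_{s\le t}x^s(I)w^s(I).$$

Both SPCFR rules have this form when $a_0\ge1$ and $b_0>0$. We write

$$F_m(q)=1+\int_0^q f(z)^m\,dz,$$

and $F_m^{(r)}$ for the $r$-fold composition of $F_m$. The output of the algorithm is $\bar\sigma^T$. The SPCFR paper also suggests returning the average $\bar\beta^T$ of the unperturbed strategies, so we give lower bounds for that output too.

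## 4 Method

We first bound what a rule can guarantee and then construct a game that attains the bound. After that, we treat other local regret minimizers and global schedules.

### 4.1 What a Count-Based Rule Guarantees

No count exceeds $t$ at time $t$, so every perturbation is at least $f(t)$. A player therefore plays toward each of its own information sets with probability at least a constant times $f(t)^k$. This gives the following bound.

**Theorem 1.** *Fix a rule $f$ and a game of length at most $k+1$ with at most $A$ actions per information set. Put $\xi_T=(f(T)/A)^k$. For a constant $C$ depending on the game,*

$$\mathrm{Expl}(\bar\sigma^T)\le C\Big(T^{-1/2}+\frac1T\int_0^T f(\xi_Tz)\,dz\Big).$$

*If $\sum_tf(t)^k=\infty$, then $\liminf_T\mathrm{Expl}(\bar\sigma^T)=0$. If $\inf_{t\ge1}tf(t)^k>0$, then $\mathrm{Expl}(\bar\sigma^T)\to0$.*

The proof is in Appendix A. The estimate may look wasteful, since it treats a line as heavily visited and also as entered only by mistake. The next game shows that both can be true.

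### 4.2 A Game That Attains the Bound

Fix $f$ and $k$, and put

$$d=f(16^{-k})\in(0,1),\qquad \eta=(1-d)/3.$$

For $\varepsilon\in[0,d]$, the game $G_\varepsilon$ has two stages.

**Word stage.** Each player privately chooses a word of $k$ letters, one letter at a time, from $\{e_1,-e_1,e_2,-e_2\}\subset\mathbb R^2$. Let $U$ and $V$ be the means of the letters of players 1 and 2. The words are then revealed, and player 1 receives $\det(U,V)=U_1V_2-U_2V_1$.

**Side game.** If $U_1=V_1$, the game ends. Otherwise, the player with the larger first coordinate becomes Row and the other becomes Column. They move simultaneously, and Column pays Row $|U_1-V_1|$ times the selected entry of

$$K_\theta=\begin{pmatrix}0&2\\-1&1+2\eta\\ \theta&-2\\-3-\theta&3-2\eta\end{pmatrix}.\tag{3}$$

Let $s^+$ be the word that repeats $e_1$, and $s^-$ the word that repeats $-e_1$. The two side games after $(s^+,s^-)$ and $(s^-,s^+)$ are *special* and have $\theta=\varepsilon$. All others have $\theta=0$.

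The game has length $k+1$ and no chance moves. It is symmetric between the players, so its value is zero. It depends on the rule only through the number $\eta$.

**Theorem 2.** *For every rule $f$ and every $k\ge1$, there are constants $c,C>0$, depending only on $f$ and $k$, such that the following hold for all $T\ge1$, with $\varepsilon_T=f(CF_k(T))$.*

*(a) In $G_0$, we have $\mathrm{Expl}(\bar\sigma^T)\ge c\,\varepsilon_T$.*

*(b) In $G_\varepsilon$ with $0\le\varepsilon\le\varepsilon_T$, we have $\mathrm{Expl}(\bar\beta^T)\ge c\,\varepsilon-C/T$.*

The proof is in Appendix B. Matrix (3) is chosen so that every side game has expected payoff exactly zero in every iteration except the second. That one iteration starts a rotation of the regrets in the word stage. From then on, regret matching never supports $e_1$ and $-e_1$ together, so reaching a special side game takes $k$ consecutive perturbations.

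### 4.3 The Threshold and the Optimal Exponent

**Theorem 3.** *Fix $H=k+1\ge2$ and a rule $f$, and consider games of length at most $H$.*

*(a) We have $\liminf_T\mathrm{Expl}(\bar\sigma^T)=0$ in every game if and only if $\sum_tf(t)^k=\infty$. If the sum is finite, then $\inf_T\mathrm{Expl}(\bar\sigma^T)>0$ in $G_0$, and $\liminf_T\mathrm{Expl}(\bar\beta^T)>0$ in some fixed $G_\varepsilon$.*

*(b) Suppose $f(q)=\Theta(q^{-\alpha})$ with $\alpha>0$. Then $\mathrm{Expl}(\bar\sigma^T)\to0$ in every game if and only if $\alpha\le1/k$. For $\alpha<1/k$, it is $O(T^{-\alpha(1-k\alpha)})$ in every game and $\Omega(T^{-\alpha(1-k\alpha)})$ in $G_0$.*

*(c) For every rule, $\mathrm{Expl}(\bar\sigma^T)$ in $G_0$ is not $O(T^{-\gamma})$ for any*

$$\gamma>\frac1{4(H-1)}.$$

*The rule $f(q)=(1+q)^{-1/(2k)}$ attains the exponent $1/(4(H-1))$ in every game.*

The proof is in Appendix C. Part (c) does not assume that $f$ is a power law. By part (a), every rule that decays at least polynomially fails outright at some finite length.

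This failure is compatible with the exploration condition in Theorem 2 of the SPCFR paper, which asks that $\sum_tw^t(h)=\infty$ at every decision node. That condition holds whenever $\int_0^\infty f=\infty$ (Appendix A), and so for both SPCFR rules. It does not force the *joint* reach to diverge, and the joint reach is what controls the perturbation.

### 4.4 CFR+ and Discounted CFR

The construction above uses the negative regrets that regret matching retains. For other methods we have a weaker bound.

Call a method for choosing $\beta^t$ *dominance respecting* if it behaves as follows at information sets with two actions. It starts uniformly, and it gives probability one to an action whose counterfactual value was strictly larger in every earlier iteration. Regret matching, CFR+ and DCFR, fed with the increments in (2), all have this property: the better action has only positive increments and the other has only negative ones.

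**Theorem 4.** *For each $k\ge1$ there is a game of length $k+1$ in which every rule $f$ and every dominance-respecting method satisfy*

$$\mathrm{Expl}(\bar\sigma^T)\ge\tfrac12f\big(F_1^{(k)}(T)\big)\quad\text{for all }T,$$

*for any nonnegative weighting of the iterations in the average. Consequently, no rule attains an exponent above $k^k/(k+1)^{k+1}$. The bound is $\Omega(1/\log^{(k)}T)$ for $f(q)=1/(a_0+b_0q)$, where $\log^{(k)}$ is the $k$-fold logarithm. It is $\Omega(T^{-1/2^{k+1}})$ for $f(q)=1/(a_0+b_0\sqrt q)$.*

The proof is in Appendix D.

### 4.5 A Global Schedule with Bursts

The SPCFR paper argues that a global schedule must decay slowly in order to reach deep nodes often enough. However, the perturbation only has to be large on a sparse set of iterations, as in the forced exploration of Robbins (1952). At every information set, use

$$\delta_t=\begin{cases}1/\ln(t+2),&t\text{ is a perfect square},\\ t^{-1/2},&\text{otherwise}.\end{cases}\tag{4}$$

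**Theorem 5.** *Run (1)–(2) with schedule (4) in any game. Then $\mathrm{Expl}(\bar\sigma^T)=O(T^{-1/2})$, and every node has infinite cumulative reach probability. If $\beta^t$ converges, then $\bar\sigma^T$ converges to the strategy profile of an SE.*

The proof is in Appendix E. The assumption in the last sentence is the same one made in the SPCFR paper.

## 5 Comparison of Schedules

The table lists the exploitability of $\bar\sigma^T$ under regret matching. All entries follow from Theorems 1, 2, 3 and 5; we report no experiments. Upper bounds hold in every game of the given length, and lower bounds hold in one fixed game.

| Perturbation | $H=2$ | $H=3$ | $H\ge4$ |
|---|---|---|---|
| $1/(a_0+b_0Q)$ | tends to 0, $\Omega(1/\log T)$ | $\Omega(1)$ | $\Omega(1)$ |
| $1/(a_0+b_0\sqrt Q)$ | $\Theta(T^{-1/4})$ | tends to 0, $\Omega(1/\sqrt{\log T})$ | $\Omega(1)$ |
| $(1+Q)^{-1/(2(H-1))}$ | $\Theta(T^{-1/4})$ | $\Theta(T^{-1/8})$ | $\Theta(T^{-1/(4(H-1))})$ |
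| Schedule (4) | $O(T^{-1/2})$ | $O(T^{-1/2})$ | $O(T^{-1/2})$ |

Kuhn Poker and three-card GoofSpiel, two of the three benchmarks reported for SPCFR, have length two once forced moves are removed. They lie on the convergent side of the threshold.

## 6 Conclusion

For regret matching with simultaneous updates, decreasing count-based perturbations have an exact convergence threshold and the optimal exponent $1/(4(H-1))$. Beyond the threshold, the average strategy can remain bounded away from the Nash equilibria, and hence from all their refinements. A global schedule with bursts avoids the problem. Our main construction relies on exact symmetry, and we do not claim that its behavior is typical. It remains open whether complete failure also occurs with alternating updates, CFR+ or DCFR.

## A Proof of Theorem 1

Theorems 2 and 3 of Zinkevich et al. (2007) give, for any sequence of profiles,

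$$T\cdot\mathrm{Expl}(\bar\sigma^T)\le\sum_I\max_a[R^T(I,a)]_+.\tag{5}$$

We also use an elementary estimate. Let $w_t\in[0,1]$ have partial sums $W_t$, and let $\phi:[0,\infty)\to[0,1]$ be nonincreasing. For $z\in[W_{t-1},W_t]$ we have $[z-1]_+\le W_{t-1}\le z$. Integrating over these intervals gives

$$\int_0^{W_T}\phi\ \le\ \sum_{t\le T}w_t\phi(W_{t-1})\ \le\ 1+\int_0^{W_T}\phi.\tag{6}$$

The next lemma is a reach-weighted form of Theorem 1 of the SPCFR paper.

**Lemma 1.** *Let $\Delta$ be the payoff range. For arbitrary perturbations in $[0,1]$,*

$$\|[R^T(I,\cdot)]_+\|_2\le\Delta\sqrt A\,\Big(\sqrt{\textstyle\sum_{t\le T}w^t(I)^2}+\sum_{t\le T}w^t(I)\delta_t(I)\Big).$$

*Proof.* Drop $I$ from the notation and let $v^t$ be the vector of counterfactual action values. The increment in (2) is $\rho^t+c_t\mathbf 1$, where $\rho^t=v^t-\langle\beta^t,v^t\rangle\mathbf 1$ and $c_t=\langle\beta^t-\sigma^t,v^t\rangle$. We have $\|\rho^t\|_2\le\Delta\sqrt A\,w^t$ and $|c_t|\le\Delta w^t\delta_t$. Regret matching makes $\rho^t$ orthogonal to $[R^{t-1}]_+$. Hence $N_t=\|[R^t]_+\|_2$ satisfies

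$$N_t\le\|[R^{t-1}]_++\rho^t\|_2+\sqrt A\,|c_t|\le\sqrt{N_{t-1}^2+A\Delta^2(w^t)^2}+\Delta\sqrt A\,w^t\delta_t.$$

The claim follows by induction, using $\sqrt{(p+q)^2+r^2}\le\sqrt{p^2+r^2}+q$ for $q\ge0$. ∎

By (5) and Lemma 1,

$$\mathrm{Expl}(\bar\sigma^T)\le C\Big(T^{-1/2}+\sum_I\frac1T\sum_{t\le T}w^t(I)\delta_t(I)\Big).\tag{7}$$

**The rate.** Every action has probability at least $f(t)/A$ in iteration $t$, and at most $k$ of the player's own actions precede $I$. Thus $x^t(I)\ge\xi_t\ge\xi_T$ for $t\le T$, and $Q^{t-1}(I)\ge\xi_T\sum_{s<t}w^s(I)$. Applying (6) with $\phi(z)=f(\xi_Tz)$ to each inner sum in (7) proves the stated bound.

**Convergence.** Let $S$ be the collection of information sets whose counts stay bounded, and put $Y_t=\sum_{I\in S}w^t(I)$. Outside $S$ the perturbations tend to zero, so (7) gives

$$\mathrm{Expl}(\bar\sigma^T)\le\frac CT\sum_{t\le T}Y_t+o(1).$$

Since $x^t(I)\ge\xi_t$, the definition of $S$ implies $\sum_tY_tf(t)^k<\infty$.

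Suppose the averages of $Y_t$ have positive limit inferior. Then for some $c>0$ and $B\ge0$, all partial sums of $Y_t-c$ are at least $-B$. Since $f^k$ is nonincreasing, summation by parts gives $\sum_{t\le T}(Y_t-c)f(t)^k\ge-B$. This forces $\sum_tf(t)^k<\infty$, and the first convergence claim follows.

If $\inf_t tf(t)^k>0$, then $\sum_tY_t/t<\infty$. Kronecker's lemma gives $T^{-1}\sum_{t\le T}Y_t\to0$, which proves the second. ∎

**The exploration condition.** Let $X^t=\sum_{s\le t}x^s(I)$, so that $X^t\ge Q^t(I)$. By (6), every action $a$ satisfies

$$\sum_{t\le T}x^t(I)\sigma^t(a|I)\ge\frac1A\sum_{t\le T}x^t(I)f(X^{t-1})\ge\frac1A\int_0^{X^T}f.$$

If $\int_0^\infty f=\infty$, induction shows that every action sequence of either player has infinite cumulative probability. Hence $\sum_tw^t(h)=\infty$ at every decision node, as stated in Section 4.3.

## B Proof of Theorem 2

Exchanging the players preserves the payoffs, the initialization and the updates. The players therefore have equal regrets, counts and strategies at corresponding information sets in every iteration. Write $x^t(s)$ for the probability that either player chooses the word $s$ under $\sigma^t$.

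The two information sets of the side game after $(s,s')$ both have reach probability $x^t(s)x^t(s')$. They thus share a count and a perturbation. Iteration 1 is uniform, so this perturbation equals $d$ in iteration 2 and is at most $d$ afterwards.

Call a horizon $n$ *regular* if the perturbation in the special side games is at least $\varepsilon$ in iterations $1,\dots,n$. Horizons 1 and 2 are regular because $\varepsilon\le d$. When $\varepsilon=0$, every horizon is regular.

**Lemma 2.** *Up to any regular horizon, the following hold in every side game. Row's expected payoff per unit stake is zero in each iteration $t\ne2$. In iteration 2 it is*

$$g=-\frac{(1-d)\eta(1-d\eta)}{1+\eta}\in(-\eta,0).$$

*For $t\ge3$, the profile $\beta^t$ plays row 1 and column 1.*

*Proof.* The regret increments in a side game are those of $K_\theta$, multiplied by the stake and by the probability of the opponent's word. This factor is always positive.

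*Iteration 1.* The row means of $K_\theta$ are

$$1,\qquad\eta,\qquad\theta/2-1,\qquad-\theta/2-\eta.\tag{8}$$

They sum to zero, so the expected payoff is zero and Row's normalized regrets are (8). A uniform word has mean zero, so all regrets in the word stage are zero. The words are therefore uniform again in iteration 2, and the factor above is the same in iterations 1 and 2.

*Column.* Column 1 is strictly better for Column than column 2 against row 1, against row 2, and against the uniform row distribution. As long as Row plays mixtures of these three, every increment is positive for column 1 and negative for column 2. Column then plays $(1-\delta/2,\delta/2)$ in the next iteration, where $\delta\in[\theta,d]$ is the current perturbation. Against this strategy, the four rows earn

$$\begin{aligned}p_1&=\delta>0,\\ p_2&=-(1-\delta)+\delta\eta\le-2\eta,\\ p_3&=\theta(1-\delta/2)-\delta\le0,\\ p_4&=-3(1-\delta)-\theta(1-\delta/2)-\delta\eta<0.\end{aligned}$$

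Their mean is $-(1-\delta)$. Consequently, row 1 perturbed by $\delta$ earns

$$(1-\delta)\delta-\delta(1-\delta)=0.\tag{9}$$

*Iteration 2.* Here $\delta=d$, and Row's unperturbed strategy is $(1,\eta,0,0)/(1+\eta)$. By (9), the payoff is $(1-d)\frac{\eta}{1+\eta}(p_2-p_1)=g$. Row's normalized cumulative regrets become (8) plus $p_i-g$. The first is positive. Since $0<-g<\eta<1/3$, the other three are less than $\eta-2\eta+\eta$, $-1/2+\eta$ and $-\eta+\eta$, respectively. All three are therefore negative.

*Later iterations.* Suppose that only row 1 has positive regret. Then the payoff is zero by (9), and the normalized increments are $p_1>0$ and $p_2,p_3,p_4\le0$. The signs persist, which completes the induction for both players. ∎

For $z=(z_1,z_2)$, write $z^\perp=(z_2,-z_1)$, so that $\det(a,z)=\langle a,z^\perp\rangle$.

**Lemma 3.** *Up to any regular horizon, for $t\ge2$, all information sets of the word stage have the same regrets $R^t(I,a)=\langle a,z^t\rangle$. Here $z^2=(g/k)e_1\ne0$, and for $t\ge3$,*

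$$z^t=z^{t-1}+\frac{\lambda_t}{k}\,\frac{(z^{t-1})^\perp}{\|z^{t-1}\|_1}\qquad\text{for some }\lambda_t\in\Big[\frac{1-d}{k},1\Big].\tag{10}$$

*Proof.* In iteration 2 the words are uniform. By Lemma 2, the side game pays player 1 the expected amount $g(U_1-V_1)$, whichever player is Row. The regret of letter $a$ is therefore $(g/k)\langle a,e_1\rangle$ at every information set of the word stage.

Now let $t\ge3$ and assume the claim for $z=z^{t-1}\ne0$. At every such information set,

$$\beta^t(a|I)=[\langle a,z\rangle]_+/\|z\|_1.\tag{11}$$

This distribution has mean $\nu=z/\|z\|_1$. The uniform letter has mean zero, so $\sigma^t(\cdot|I)$ has mean $(1-\delta_t(I))\nu$. Hence $\mathbb E V=\lambda_t\nu$ with $\lambda_t\le1$. The first letter alone contributes $(1-f(t-1))/k\ge(1-d)/k$ to $\lambda_t$.

Consider player 1 choosing letter $a$ after any prefix. The counterfactual reach is one. The side games contribute nothing, by Lemma 2. Later letters contribute nothing to the expected determinant, because their conditional means are parallel to $\nu$. The value of $a$ is thus a term depending only on the prefix, plus $(\lambda_t/k)\det(a,\nu)$. This last expression has mean zero under $\sigma^t(\cdot|I)$, so it equals the regret increment. This proves (10). The increment of $z$ is orthogonal to $z$, so $z^t\ne0$. ∎

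**Lemma 4.** *There is $\kappa\in(0,1]$, depending only on $f$ and $k$, such that $\sum_{t\le n}x^t(s^\pm)\ge\kappa n$ for every regular horizon $n$. The same bound holds for the word probabilities under $\beta^t$.*

*Proof.* Each step in (10) is orthogonal to $z^{t-1}$, turns it clockwise, and has length $\ell_t\in[(1-d)/(\sqrt2k^2),1]$. Hence $\|z^t\|_2^2=\|z^{t-1}\|_2^2+\ell_t^2=\Theta(t)$, and the turning angle is $\arctan(\ell_t/\|z^{t-1}\|_2)$. For large $n$ and $n/2\le t\le n$, this angle lies between $c_1/\sqrt n$ and $c_2/\sqrt n$, where $c_1,c_2>0$ depend only on $d$ and $k$.

Fix $e\in\{e_1,-e_1\}$ and consider the quarter-plane $\{z:\langle e,z\rangle\ge\|z\|_1/2\}$. During these iterations, $z^t$ crosses it completely $\Omega(\sqrt n)$ times, and each crossing takes $\Omega(\sqrt n)$ iterations. By (11), there are thus $\Omega(n)$ iterations in which $\beta^t(e|I)\ge1/2$, and hence $\sigma^t(e|I)\ge1/4$, throughout the word stage. In each of them, the word that repeats $e$ has probability at least $4^{-k}$ under both profiles. The uniform first iteration covers the finitely many smaller $n$, after decreasing $\kappa$. ∎

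**The special count.** Let $n$ be regular and $3\le t\le n$. By (11), $\beta^t$ gives probability zero to one of $e_1,-e_1$ throughout the word stage. The word repeating that letter is then played only through $k$ perturbations. By Lemma 4, each information set along it has count at least $\kappa(t-1)$ before iteration $t$. Therefore

$$x^t(s^+)x^t(s^-)\le f(\kappa(t-1))^k.$$

Iterations 1 and 2 contribute $2\cdot16^{-k}\le1$ in total. The count of a special side game after iteration $n$ is thus at most

$$1+\sum_{t=2}^{n-1}f(\kappa t)^k\le1+\frac1\kappa\int_0^nf^k\le\frac{F_k(n)}\kappa.\tag{12}$$

Take $C\ge1/\kappa$ and $\varepsilon\le\varepsilon_T=f(CF_k(T))$, noting that $\varepsilon_T\le f(1)\le d$. If $n<T$ is regular, then (12) shows that the special perturbation in iteration $n+1$ is at least $\varepsilon_T$. By induction, $T$ is regular, and the special perturbation is at least $\varepsilon_T$ in all iterations up to $T$.

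**Part (a).** In $G_0$, let player 1 choose a uniform word and then always play row 1 or column 1, according to its role. The expected determinant is zero. No side game gives player 1 a negative payoff, because the first row of $K_0$ is nonnegative and its first column is nonpositive.

After $(s^+,s^-)$ the stake is 2, so player 1 wins 4 in the side game whenever player 2 chooses column 2. By Lemma 4, the payoff against $\bar\sigma_2^T$ is at least

$$4^{-k}\cdot4\cdot\frac1T\sum_{t\le T}x^t(s^-)\frac{\varepsilon_T}2\ \ge\ 2\cdot4^{-k}\kappa\,\varepsilon_T.$$

The game has value zero, so this proves (a).

**Part (b).** Starting from $\bar\beta^T$, let player 1 switch to row 3 after $(s^+,s^-)$. Let $X_i$ be the probability of player 1's sequence "$s^+$, then row $i$" under $\bar\beta^T$. Let $Y_j$ be that of player 2's sequence "$s^-$, then column $j$". The gain is

$$2\sum_{i,j}X_iY_j\big((K_\varepsilon)_{3j}-(K_\varepsilon)_{ij}\big).$$

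By Lemma 4, $\sum_iX_i\ge\kappa$ and $\sum_jY_j\ge\kappa$. By Lemma 2, all but at most $2/T$ of each sum lies on index 1. The entries of $K_\varepsilon$ have absolute value at most 4, and $(K_\varepsilon)_{31}-(K_\varepsilon)_{11}=\varepsilon$. The gain is therefore at least $2\kappa^2\varepsilon-O(1/T)$, with an absolute implied constant. Taking $C$ large enough proves (b). ∎

## C Proof of Theorem 3

**Part (a).** Divergence of the sum is sufficient by Theorem 1. If the sum is finite, then $F_k$ is bounded, so $\varepsilon=\inf_T\varepsilon_T>0$. Apply Theorem 2(a) to $G_0$ and Theorem 2(b) to $G_\varepsilon$.

**Part (b).** If $\alpha>1/k$, apply part (a). If $\alpha\le1/k$, then $\inf_{t\ge1}tf(t)^k>0$, and Theorem 1 gives convergence. For $\alpha<1/k$, both $\xi_TT$ and $F_k(T)$ are $\Theta(T^{1-k\alpha})$. Since $\alpha<1$,

$$\frac1T\int_0^Tf(\xi_Tz)\,dz=O\big((\xi_TT)^{-\alpha}\big)=O\big(T^{-\alpha(1-k\alpha)}\big).$$

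This exponent is at most $1/(4k)$, so the term $T^{-1/2}$ is absorbed. Theorem 2(a) gives the matching lower bound.

**Part (c).** Attainment is part (b) with $\alpha=1/(2k)$. The lower bound follows from Theorem 2(a) and the next lemma with $(m,r)=(k,1)$.

**Lemma 5.** *Let $f$ be a rule, let $m,r\ge1$ be integers, and let $C,\gamma>0$. If $f(CF_m^{(r)}(T))=O(T^{-\gamma})$, then*

$$\gamma\le\frac{r^r}{m(r+1)^{r+1}}.$$

*Proof.* Call $\alpha\ge0$ *admissible* if $f(q)=O(q^{-\alpha})$, and let $\alpha^*$ be the supremum of the admissible exponents. If $\alpha^*>1/m$, then $F_m$ is bounded and $f(CF_m^{(r)}(T))$ is bounded away from zero. So $\alpha^*\le1/m$.

Let $\alpha<1/m$ be admissible and put $\rho=(1-m\alpha)^r$. Then $F_m(q)=O(q^{1-m\alpha})$ for $q\ge1$, so $CF_m^{(r)}(T)\le C'T^\rho$ for some $C'$. Monotonicity gives $f(C'T^\rho)=O(T^{-\gamma})$. Taking $T=\lfloor(q/C')^{1/\rho}\rfloor$ shows that $\gamma/\rho$ is admissible. Hence

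$$\gamma\le\alpha^*(1-m\alpha)^r.$$

The case $\alpha=0$ shows that $\alpha^*>0$. Letting $\alpha$ increase to $\alpha^*$ gives $\gamma\le\alpha^*(1-m\alpha^*)^r$. On $[0,1/m]$, the right side is largest at $\alpha^*=1/(m(r+1))$, where it equals the stated bound. ∎

## D Proof of Theorem 4

At each of the successive information sets $I_1,\dots,I_k$, player 1 either stops, with payoff zero, or continues. After $k$ continuations, both players simultaneously choose whether to blunder. Player 1 receives

$$\mathbf 1[\text{player 2 blunders}]-2\cdot\mathbf 1[\text{player 1 blunders}].$$

The game has length $k+1$ and value zero. Its two final information sets have equal counts. Write $I_{k+1}$ for either of them.

All profiles $\sigma^t$ are fully mixed, so blundering is strictly worse in every iteration. Each player thus blunders with probability $1/2$ in iteration 1 and $\delta_t(I_{k+1})/2$ afterwards. The final stage always has negative expected payoff, so continuing is always strictly worse than stopping. Player 1 therefore continues at $I_j$ with probability $1/2$ in iteration 1 and $\delta_t(I_j)/2$ afterwards. By (6),

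$$Q^T(I_{j+1})\le\frac12+\frac12\sum_{t\le T}x^t(I_j)f(Q^{t-1}(I_j))\le F_1(Q^T(I_j)).$$

Since $Q^T(I_1)=T$, we obtain $Q^T(I_{k+1})\le F_1^{(k)}(T)$.

Player 2 has a single information set and blunders with probability at least $\frac12f(F_1^{(k)}(T))$ in every iteration up to $T$. The same holds for any weighted average. Player 1 earns at least this amount by always continuing and never blundering, which proves the bound.

The exponent follows from Lemma 5 with $(m,r)=(1,k)$. For the two SPCFR rules, $F_1(q)$ is $O(\log q)$ and $O(\sqrt q)$, respectively, which gives the stated rates. ∎

## E Proof of Theorem 5

There are at most $\sqrt T$ squares up to $T$, so $\sum_{t\le T}\delta_t\le3\sqrt T$. Inequality (7) holds for arbitrary perturbations and gives the rate.

A node of depth $D$ has reach probability at least $p(\delta_t/A)^D$, where $p>0$ is its chance probability. The sum over square iterations diverges, because $\sum_n(\ln(n^2+2))^{-D}=\infty$.

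Now suppose $\beta^t\to\beta$. Since $\delta_t\to0$, also $\sigma^t\to\beta$. The distribution $\bar\sigma^T(\cdot|I)$ averages the $\sigma^t(\cdot|I)$ with weights $x^t(I)$, whose sum diverges. Hence $\bar\sigma^T\to\beta$.

Each $\bar\sigma^T$ is fully mixed. The acting player's own reach cancels in Bayes' rule, and the opponent's sequence probabilities are averaged. Its beliefs are therefore

$$\mu^T(h|I)=\frac{\sum_{t\le T}w^t(h)}{W^T(I)},\qquad W^T(I)=\sum_{t\le T}w^t(I)\to\infty.$$

Choose a subsequence along which $\mu^T\to\mu$. Then $(\beta,\mu)$ is consistent. Along this subsequence, (2) gives

$$\frac{R^T(I,a)}{W^T(I)}\longrightarrow\sum_{h\in I}\mu(h|I)\big(u_i(\beta|ha)-u_i(\beta|h)\big).$$

Since $\delta_t\to0$ and $W^T(I)\to\infty$, Lemma 1 gives $[R^T(I,a)]_+=o(W^T(I))$. The limit is thus nonpositive for every $I$ and $a$.

Finally, we use the one-shot deviation principle of Hendon et al. (1996). In a finite game with perfect recall, a consistent assessment is sequentially rational if no player can gain, conditional on an information set, by changing only the action there. Hence $(\beta,\mu)$ is an SE. ∎
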